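# Data-Dependent Kernels from Polynomially Many Samples for Widely Separated Log-Sobolev Classes

Claude

*Autonomous unpublished manuscript*

## Abstract

Data-dependent kernels use unlabeled points to discover which inputs belong together. Random features have made their cost linear in the number of points. The usual guarantees, however, ask for a sample denser than the margin between the classes, and such a sample can be exponentially large in the dimension $p$. We show that a wide margin removes this requirement. Suppose that every class satisfies a log-Sobolev inequality with constant 1 and has weight at least $w$, and that the classes are $\varepsilon\sqrt p$ apart. For fixed $\varepsilon,w$ and large $p$, *polynomially many unlabeled points* yield a feature map that identifies the classes with exponentially small error, so one label per class suffices. We assume no convexity, smoothness, low intrinsic dimension, separation of means or hypothesis class. The proof rests on a structure theorem: every measure with log-Sobolev constant 1 is within Wasserstein distance $\varepsilon\sqrt p$ of a Lipschitz image of a Gaussian, with a Lipschitz constant that depends only on $\varepsilon$. The order of the margin is sharp, since a margin $o(\sqrt p)$ can require superpolynomially many points even when all are labeled. These results concern sample size only. Our estimator is an exhaustive search, and the degree of the polynomial is exponential in a power of $1/\varepsilon$.

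## 1 Introduction

Semi-supervised kernel methods assume that each class is well connected and that different classes are far apart. The data-dependent kernel of [2] exploits this by penalizing functions that vary along a graph built on the unlabeled points. Ionescu, Popa and Sminchisescu [1] approximate that kernel with random Fourier features. Given the graph, this lowers the cost from cubic to linear in the number $N$ of points.

Their reason for wanting a large $N$ is statistical. The theory they appeal to [3] says that unlabeled data help once the sample is denser than the margin. For classes whose intrinsic dimension is proportional to $p$, this generally takes $e^{\Omega(p)}$ points, and then even linear cost is out of reach. Scalability therefore depends on a prior question: how many points does it take to determine the kernel?

We study this question when connectivity is expressed by a log-Sobolev inequality, a property of the same energy that the Laplacian penalizes. With the constant in that inequality normalized to 1, polynomially many points suffice in the worst case exactly when the margin is $\Omega(\sqrt p)$. In this regime every pair of sample points may be much farther apart than the margin. Learning is still possible because, at resolution $\varepsilon\sqrt p$, a log-Sobolev measure can be described with polynomially many bits.

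### 1.1 Related Work

Nonparametric analyses of the cluster assumption recover the classes from density estimates or local neighborhoods [3, 4, 5], and the manifold analysis of [6] is also local. In general they need a sample exponential in the intrinsic dimension. Kernel estimators of the Laplacian obtain better rates when the relevant functions fit the chosen kernel [7, 8], but their constants may still be exponential in the dimension, as noted in [8]. The polynomial bounds of [9, 10] combine a connectivity assumption with a network class of bounded complexity that contains a good predictor.

Work on mixture models gives efficient algorithms when the classes differ in their first two moments. This includes Poincaré classes with separated means [11, 12] and certain classes with separated covariances [13]; see [14] for two log-concave classes. Under a log-Sobolev inequality, score matching is statistically efficient within a given parametric family [15]. We know of no earlier polynomial sample bound that uses only a functional inequality and a margin.

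Exact Lipschitz transport from a Gaussian is known under convexity or related structural assumptions [16, 17, 18]. When the log-density has a dimension-free Hessian bound, an approximate version can be read off from the convergence of Langevin dynamics [19]. Our structure theorem needs neither kind of assumption. A qualitative analogue in ergodic theory characterizes factors of independent processes by a concentration property [20].

Several of our tools are borrowed. The chain in §3.1 and its entropy contraction are modeled on the proximal sampler [21], and its denoising map is the heat-flow map of [17]. Smoothing by quadratic envelopes is classical [22]. Counting Lipschitz functions by Hermite truncation appears in [23], and selection by pairwise tests follows [24]. The tori of §4.3 were used for non-embeddability in [32]. The main new step is Lemma 3, which smooths an arbitrary log-Sobolev measure at a cost small enough for the chain to tolerate.

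### 1.2 Outline and Contributions

In §2 we define the target kernel and collect standard inequalities. Section 3 states the polynomial sample bound, Theorem 1. In §3.1 we prove the structure theorem, in §3.2 we use it to count log-Sobolev measures, and in §3.3 we give the algorithm and complete the proof. In §4 we show that the margin cannot be reduced to $o(\sqrt p)$. For classes that are exact Lipschitz images of a Gaussian in $\mathbb R^p$, our bounds determine the degree of the polynomial up to a factor $O(\log(1/\varepsilon))$. We also show that a spectral gap, even with a margin comparable to the diameter, can leave the problem nearly exponentially hard.

## 2 Kernels and Data Geometry

We write $\gamma_a$ for the law $N(0,aI)$, $D(\cdot\|\cdot)$ for relative entropy, and $W_1\le W_2$ for the Euclidean Wasserstein distances. A measure and its density share a symbol. The letters $c,C$ denote positive universal constants.

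### 2.1 Data-Dependent Kernels

Given a Gram matrix $K$ and a positive semidefinite $M$, the kernel of [2] and its feature approximation in [1] are

$$\widetilde K=K-K(I+MK)^{-1}MK,\qquad \widetilde\Phi=\Phi(I+\Phi^\top M\Phi)^{-1/2}.$$

Here $\Phi$ holds the random features. The matrix $M$ is built from a graph Laplacian, which stands in for an energy such as $\int|\nabla f|^2dP$.

Let the data law be $P=\sum_{j=1}^d w_j\mu_j$, where $\mu_j$ is the law of class $j$. Suppose the supports are at positive distance and each class satisfies a Poincaré inequality. Then the functions of zero energy are exactly those that are constant on each class. They form the reproducing kernel Hilbert space of

$$k_\star(x,x')=\mathbf 1\{x\text{ and }x'\text{ belong to the same class}\}.$$

This is the kernel we want to learn. Its feature map sends class $j$ to the basis vector $e_j\in\mathbb R^d$.

### 2.2 Log-Sobolev Classes

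A probability measure $\mu$ on $\mathbb R^p$ satisfies $\mathrm{LS}(\beta)$ if

$$\mathrm{Ent}_\mu(f^2)\le2\beta\int|\nabla f|^2d\mu$$

for all bounded smooth Lipschitz $f$. No density is required. We use the following consequences [25]. The measure satisfies the Poincaré inequality $\mathrm{Var}_\mu f\le\beta\int|\nabla f|^2d\mu$, so $\mathbb E|X-\mathbb EX|^2\le\beta p$ for $X\sim\mu$. The convolution $\mu*\gamma_a$ satisfies $\mathrm{LS}(\beta+a)$. For every 1-Lipschitz $f$ and $t\ge0$,

$$\mu\{f-\mathbb E_\mu f\ge t\}\le e^{-t^2/(2\beta)}.\tag{1}$$

If $\mu$ has a density, then for every probability measure $\pi$,

$$W_2^2(\pi,\mu)\le2\beta\,D(\pi\|\mu),\tag{2}$$

$$D(\pi*\gamma_a\,\|\,\mu*\gamma_a)\le\frac{\beta}{\beta+a}\,D(\pi\|\mu).\tag{3}$$

Inequality (2) is from [26, 27]. Inequality (3) is from [21], and the Appendix includes a proof.

We call a measure *$m$-generated* if it is the image of the standard Gaussian in $\mathbb R^m$ under a 1-Lipschitz map. Such a measure satisfies $\mathrm{LS}(1)$.

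For an example, let each of two classes be a product of $p/2$ copies of one of the "two moons" arcs, and deform $\mathbb R^p$ by an unknown bi-Lipschitz map with bounded constants. After a constant rescaling, both classes satisfy $\mathrm{LS}(1)$ and the margin is $\Omega(\sqrt p)$. Their intrinsic dimension is $p/2$.

## 3 High-Dimensional Data-Dependent Kernel Learning

We measure the margin in $W_1$, which is at least the distance between the supports.

**Theorem 1** *Let $P=\sum_{j=1}^dw_j\mu_j$, where each $\mu_j$ satisfies $\mathrm{LS}(1)$, each $w_j\ge w$, and $W_1(\mu_i,\mu_j)\ge\varepsilon\sqrt p$ for $i\ne j$. Assume $0<\varepsilon\le1$ and $\varepsilon^2p\ge C\log(2/w)$. Given $\varepsilon$, $w$ and*

$$N\ge w^{-2}\,p^{\,\exp(C\varepsilon^{-31})}$$

*independent unlabeled points from $P$, Algorithm 1 succeeds with probability at least $1-e^{-p}$ in the following sense. It returns measures $\hat\rho_1,\dots,\hat\rho_d$ and a feature map $\phi:\mathbb R^p\to\{0,1\}^d$ such that, after renumbering, for all $j$,*

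$$W_1(\hat\rho_j,\mu_j)\le\varepsilon\sqrt p/8,\qquad \mu_j\{\phi\ne e_j\}\le2d\,e^{-\varepsilon^2p/32}.$$

*If the classes are known to be $m$-generated, then $N\ge w^{-2}(m+p)^{C/\varepsilon^2}$ suffices.*

Thus $\phi(x)^\top\phi(x')=k_\star(x,x')$ for all but an exponentially small fraction of fresh pairs. One labeled point per class then names the coordinates of $\phi$. The number of features does not depend on $N$, and the number of classes need not be known.

For $d=1$, the theorem says that any $\mathrm{LS}(1)$ measure can be estimated to accuracy $\varepsilon\sqrt p$ in $W_1$ from polynomially many points. The empirical measure needs exponentially many, already for a Gaussian.

### 3.1 Gaussian Approximation of a Class

**Theorem 2** *For every $0<\varepsilon\le1$ there is an integer $n\le C\varepsilon^{-31}$ with the following property. For every $p$ and every measure $\nu$ on $\mathbb R^p$ satisfying $\mathrm{LS}(1)$, there is a $2^{n/2}$-Lipschitz map $g:\mathbb R^{np}\to\mathbb R^p$ such that, for a standard Gaussian $Z$,*

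$$W_2\big(\mathrm{law}(g(Z)),\,\nu\big)\le\varepsilon\sqrt p .$$

Some error is unavoidable. The density proportional to $|x|^{1/2}$ on $[-1,1]$ satisfies a log-Sobolev inequality by the criterion of [28]. It violates the isoperimetric inequality that every Lipschitz image of a Gaussian inherits.

The map $g$ will repeatedly add noise and remove it. To remove noise by a Lipschitz map, we need an upper bound on the Hessian of the log-density. Gaussian convolution gives only a lower bound. The next lemma provides both.

**Lemma 3** *Let $\nu$ be centered and satisfy $\mathrm{LS}(1)$. Let $0<\delta\le1/2$ and $\lambda=\delta^{30}$. There are probability measures $\mu,\mu'$ with smooth positive densities such that*

1. *$\mu$ satisfies $\mathrm{LS}(2)$ and $W_2^2(\nu,\mu)\le2\delta^2p$;*
2. *$-\delta^{-2}I\preceq\nabla^2\log\mu'\preceq\lambda^{-1}I$ everywhere;*
3. *$D(\mu'\|\mu)\le5\lambda\delta^2p$.*

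The proof is in the Appendix. The factor $\delta^2$ in part 3 is essential, because the chain below pays this error about $1/\lambda$ times. We do not claim that $\mu'$ has a good log-Sobolev constant.

**Lemma 4** *Let $\mu'$ be as in Lemma 3 and let $a=\lambda/2$. There is a $\sqrt2$-Lipschitz map $R:\mathbb R^p\to\mathbb R^p$ that pushes $\mu'*\gamma_a$ forward to $\mu'$.*

**Proof** For $0<u\le a$ and $X\sim\mu'$,

$$\nabla^2\log(\mu'*\gamma_u)(y)=u^{-2}\,\mathrm{Cov}(X\mid X+\sqrt uZ=y)-u^{-1}I .$$

The negative log-density of the conditional law has Hessian between $(u^{-1}-\lambda^{-1})I$ and $(u^{-1}+\delta^{-2})I$. By the Brascamp–Lieb and Cramér–Rao inequalities, its covariance lies between the inverses of these matrices. Hence

$$-\delta^{-2}I\preceq\nabla^2\log(\mu'*\gamma_u)\preceq(\lambda-u)^{-1}I .$$

The vector field $v_u=-\frac12\nabla\log(\mu'*\gamma_u)$ is therefore Lipschitz, uniformly in $u\in[0,a]$. The heat equation is the continuity equation for $v_u$, so the flow of $v_u$ is a bijection carrying $\mu'$ to $\mu'*\gamma_a$. Two trajectories satisfy

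$$\frac{d}{du}\log|y_u-y'_u|\ge-\frac1{2(\lambda-u)} .$$

Thus $|y_a-y_a'|\ge|y_0-y_0'|/\sqrt2$. Take $R$ to be the inverse flow. ∎

**Proof of Theorem 2** Center $\nu$ and apply both lemmas with $\delta=\varepsilon/11$. Write

$$\kappa=D(\mu'\|\mu)\le10a\delta^2p .$$

Draw $X_0\sim\mu'$ and independent standard Gaussians $Z_1,Z_2,\dots$ in $\mathbb R^p$, and set

$$X_i=R(X_{i-1}+\sqrt a\,Z_i).$$

Every $X_i$ has law $\mu'$. Let $\pi_{i,x}$ be the law of $X_i$ given $X_0=x$, and let $J_i$ be the mutual information between $X_0$ and $X_i$. Since $\mathbb E\,\pi_{i,X_0}=\mu'$,

$$\mathbb E\,D(\pi_{i,X_0}\|\mu)=J_i+\kappa .\tag{4}$$

The same identity shows that a mutual information is at most the average divergence from any fixed reference measure.

By Lemma 3 and (2),

$$(\mathbb E|X_0|^2)^{1/2}\le\sqrt p+\delta\sqrt{2p}+2\sqrt\kappa\le2\sqrt p .$$

Data processing, with reference measure $\gamma_a$, gives $J_1\le\mathbb E|X_0|^2/(2a)\le2p/a$. For $i\ge1$, use data processing with reference measure $\mu*\gamma_a$, and then (3) and (4):

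$$J_{i+1}\le\mathbb E\,D(\pi_{i,X_0}*\gamma_a\,\|\,\mu*\gamma_a)\le\frac2{2+a}\,(J_i+\kappa).$$

Iterating,

$$J_n\le\Big(1+\frac a2\Big)^{1-n}\frac{2p}{a}+\frac{2\kappa}{a}\le21\delta^2p$$

for some $n\le Ca^{-1}\log(1/(a\delta))\le C\varepsilon^{-31}$ that depends only on $\varepsilon$.

By (4), there is a point $x$ with $D(\pi_{n,x}\|\mu)\le22\delta^2p$. Then (2) gives

$$W_2(\pi_{n,x},\nu)\le(\sqrt{88}+\sqrt2)\,\delta\sqrt p\le\varepsilon\sqrt p .$$

Let $g(z_1,\dots,z_n)$ be the value of $X_n$ when $X_0=x$ and $Z_i=z_i$. Its law under Gaussian input is $\pi_{n,x}$. By Cauchy–Schwarz and $2a\le1$,

$$|g(z)-g(z')|\le\sqrt a\sum_{i=1}^n2^{(n-i+1)/2}|z_i-z'_i|\le2^{n/2}|z-z'| .\qquad∎$$

### 3.2 A Finite List of Candidate Classes

**Proposition 5** *For $p\ge2$ and $0<\delta\le1$ there is a finite set $\mathcal N_0$ of probability measures with finite second moments such that*

$$\log|\mathcal N_0|\le p^{\,\exp(C\delta^{-31})},$$

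*and every $\mathrm{LS}(1)$ measure whose mean has norm at most $2\sqrt p$ is within $W_2$-distance $\delta\sqrt p$ of a member. For $m$-generated measures one can take $\log|\mathcal N_0|\le(m+p)^{C/\delta^2}$.*

**Proof** Let $\nu$ be such a measure. Suppose it is within $\delta\sqrt p/3$ of the law of $g(Z)$, where $g:\mathbb R^m\to\mathbb R^p$ is $\Lambda$-Lipschitz. Then $\|g\|_{L^2}\le3\sqrt p$.

The Jacobian of $g$ has rank at most $p$, so $\|\nabla g\|_F^2\le\Lambda^2p$. Let $g_q$ be the Hermite expansion of $g$ truncated at degree $q=\lceil9\Lambda^2/\delta^2\rceil$. Then

$$\|g-g_q\|_{L^2}^2\le\frac{\mathbb E\|\nabla g\|_F^2}{q+1}\le\frac{\delta^2p}{9}.$$

The map $g_q$ lies in the ball of radius $3\sqrt p$ of a Euclidean space of dimension at most $p(m+1)^q$. Take a $(\delta\sqrt p/3)$-net of this ball, and let $\mathcal N_0$ consist of the laws of its elements under Gaussian input. The three errors add up to at most $\delta\sqrt p$, and

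$$\log|\mathcal N_0|\le p(m+1)^q\log(19/\delta).$$

For the first claim, apply Theorem 2 with accuracy $\delta/3$, so that $m=np$ and $\Lambda^2=2^n$. For the second, take $\Lambda=1$. ∎

### 3.3 Data-Dependent Kernel Learning Algorithm

For measures $\rho,\rho'$ with finite first moments, Kantorovich duality provides a 1-Lipschitz function $f_{\rho\rho'}$ with

$$\mathbb E_\rho f_{\rho\rho'}=0,\qquad \mathbb E_{\rho'}f_{\rho\rho'}=W_1(\rho,\rho').$$

By (1), each such function is nearly constant on each true class. The algorithm uses them as tests.

---

**Algorithm 1** Calculate $\phi$

**Require:** $N$ unlabeled points, relative margin $\varepsilon$, weight bound $w$

**Ensure:** $\hat\rho_1,\hat\rho_2,\dots$ and $\phi$

1. Set $r=\varepsilon\sqrt p/40$, $\eta=w^2/8$, $N_0=\lceil4p/w\rceil$ and $N_1=N-N_0$.
2. Take $\mathcal N_0$ from Proposition 5 with $\delta=\varepsilon/40$. Let $\mathcal N$ contain the translates of its members by each of the first $N_0$ points.
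3. For $\rho,\rho'\in\mathcal N$, set $T_{\rho\rho'}=\{x:f_{\rho\rho'}(x)>2r\}$.
4. Accept $\rho$ if there is a set $S$ of at least $wN_1/2$ of the remaining points such that, for every $\rho'\in\mathcal N$, at most $\eta N_1$ points of $S$ lie in $T_{\rho\rho'}$.
5. Choose a maximal family $\hat\rho_1,\hat\rho_2,\dots$ of accepted candidates with pairwise $W_1$-distances above $20r$.
6. Set $\phi_i(x)=1$ if $f_{\hat\rho_i\hat\rho_j}(x)\le15r$ for all $j\ne i$, and $\phi_i(x)=0$ otherwise.

---

**Proof of Theorem 1** The hypotheses give $d\le1/w\le e^p$ and $e^{-r^2/2}\le\eta/2$.

*Candidates.* A point of class $j$ is within $2\sqrt p$ of the class mean with probability at least $3/4$. Except with probability $de^{-3p}\le e^{-2p}$, the first $N_0$ points include such a point for every class. Condition on these points. For each $j$, fix $\rho_j\in\mathcal N$ with $W_1(\rho_j,\mu_j)\le r$.

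*Tests.* Let $\rho\in\mathcal N$. The mean of $f_{\rho_j\rho}$ under $\mu_j$ is at most $r$. If $W_1(\rho,\rho_j)\ge4r$, the mean of $f_{\rho\rho_j}$ under $\mu_j$ is at least $3r$. So (1) gives

$$\mu_j(T_{\rho_j\rho})\le\eta/2,\qquad\text{and}\qquad \mu_j(T_{\rho\rho_j}^{\,c})\le\eta/2\quad\text{if }W_1(\rho,\rho_j)\ge4r.\tag{5}$$

Consider the event that, among the remaining points, every class $j$ has at least $wN_1/2$ points, and at most $\eta N_1$ of them lie in each of its sets in (5). By Chernoff's bound, this event fails with probability at most

$$de^{-wN_1/8}+2d|\mathcal N|e^{-\eta N_1/6}.$$

This is at most $e^{-2p}$ once $N\ge Cw^{-2}(p+\log|\mathcal N_0|)$, which holds by Proposition 5. Assume that the event occurs.

*Acceptance.* Each $\rho_j$ is accepted, with $S$ the points of class $j$. Conversely, suppose that $\rho$ is at distance at least $4r$ from every $\rho_j$, and that a set $S$ passes all its tests. For each $j$, the set $S$ has at most $\eta N_1$ points of class $j$ inside $T_{\rho\rho_j}$ and at most $\eta N_1$ outside. Hence $|S|\le2d\eta N_1\le wN_1/4$, and $\rho$ is rejected.

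Every accepted candidate is therefore within $5r$ of a class. Two of them are at distance at most $10r$ if this is the same class, and at least $30r$ otherwise. Step 5 picks exactly one per class, and we number them so that $W_1(\hat\rho_j,\mu_j)\le5r=\varepsilon\sqrt p/8$.

*Features.* For $i\ne j$, the mean of $f_{\hat\rho_i\hat\rho_j}$ is at most $5r$ under $\mu_i$ and at least $25r$ under $\mu_j$. For a point of class $j$, the event $\phi\ne e_j$ requires one of $2(d-1)$ such functions to deviate from its mean by $10r$ in a given direction. By (1), this has probability at most $2de^{-50r^2}=2de^{-\varepsilon^2p/32}$. ∎

## 4 Lower Bounds

The following bounds hold even when every point is labeled. They therefore apply to every data-dependent kernel, whatever its graph, features or running time.

**Theorem 6** *In each setting below, every learner that receives $N$ independent labeled points has expected error at least $0.4$ on some problem with two classes of equal weight.*

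1. *We have $p^{-1/8}\le\varepsilon\le c$ and $N\le p^{\,c/(\varepsilon^2\log(1/\varepsilon))}$. The classes are $p$-generated, and their supports are at least $\varepsilon\sqrt p$ apart.*
2. *We have $p\ge C$ and $N\le e^{cp/\log p}$. The classes satisfy a Poincaré inequality with constant 1. For some $\Delta\ge c\sqrt{p/\log p}$, their supports are at least $\Delta$ apart and lie in a ball of radius $4\Delta$.*

By part 1, no polynomial bound holds for $\mathrm{LS}(1)$ classes at any margin $o(\sqrt p)$. Part 1 also nearly matches the bound $p^{C/\varepsilon^2}$ of Theorem 1 for $p$-generated classes. At the margin of part 2, such classes need only $p^{O(\log p)}$ unlabeled points.

### 4.1 Random Embeddings

**Lemma 7** *Let $\psi$ be a smooth map from a compact connected Riemannian manifold $\Omega$ to a Euclidean unit sphere, with $\|d\psi\|\le\ell$. Suppose that for all $0<\delta\le1$, each of the sets*

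$$\psi(\Omega)\qquad\text{and}\qquad\{\ell^{-1}d\psi_z(u):z\in\Omega,\ |u|=1\}$$

*is covered by $(A/\delta)^{4m}$ balls of radius $\delta$. Here $A\ge3$, $m\ge1$, and $p\ge C_0m\log A$ for a large universal $C_0$. Let $z,z'$ be i.i.d. points of $\Omega$, put $\zeta=\mathbb E\langle\psi(z),\psi(z')\rangle^2$, and let $1\le N\le(p\zeta)^{-1/2}/400$.*

*Then for every learner there are $2\ell\sqrt p$-Lipschitz maps $g_1,g_2:\Omega\to\mathbb R^p$ with the following properties. Their images lie in the ball of radius $2\sqrt p$ and are at least $\sqrt p/2$ apart. Given $N$ labeled points, the learner has expected error at least $0.4$ on the equal mixture of the laws of $g_1(z)$ and $g_2(z)$.*

**Proof** Let $g_j=G_j\psi$, where $G_1,G_2$ are independent standard Gaussian matrices with $p$ rows.

Let $G$ be such a matrix and let $\mathcal T$ be a subset of the unit ball with Gaussian width $\omega$. By Gordon's inequalities [29], $\sup_{\mathcal T}|Gx|\le\sqrt p+\omega+t$. If $\mathcal T$ lies on the unit sphere, also $\inf_{\mathcal T}|Gx|\ge\sqrt{p-1}-\omega-t$. Each bound fails with probability at most $e^{-t^2/2}$.

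Apply the upper bound to the two sets in the statement. Apply the lower bound to the vectors $(\psi(z),-\psi(z'))/\sqrt2$, $z,z'\in\Omega$, with $G=(G_1,G_2)$. By Dudley's inequality [30], all three widths are at most $C\sqrt{m\log A}\le\sqrt p/10$. With $t=\sqrt p/10$, the geometric claims hold with probability at least $0.99$.

Now take $N$ training points and one test point, with labels $y_i$ and latent positions $z_i$. Given these, and averaging over $G_1,G_2$, the $p$ rows of the data matrix are independent $N(0,\Sigma)$ vectors, where

$$\Sigma_{il}=\mathbf 1\{y_i=y_l\}\,\langle\psi(z_i),\psi(z_l)\rangle .$$

If $\|\Sigma-I\|_F\le1/2$, the relative entropy from a standard Gaussian matrix is at most $\frac p2\|\Sigma-I\|_F^2$. By Pinsker's inequality, the total variation distance is then at most $2\sqrt p\,\|\Sigma-I\|_F$, and this bound is trivial otherwise. Its expectation is at most $2(N+1)\sqrt{p\zeta}\le0.01$.

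For a standard Gaussian data matrix, the test label is independent of everything the learner sees. The average error is therefore at least $0.49$. Some pair $G_1,G_2$ satisfying the geometric claims has error at least $0.48$. ∎

### 4.2 Generated Classes

**Proof of Theorem 6, part 1** For a small constant $c_1$, set

$$q=\Big\lfloor\frac{c_1}{\varepsilon^2\log(1/\varepsilon)}\Big\rfloor,\qquad A=3q^2,\qquad m=\Big\lfloor\frac p{C_0\log A}\Big\rfloor .$$

If $c$ is small enough, then $p$ is large and $16\le q\le p^{1/4}$.

Let $\Omega$ be the unit sphere of $\mathbb R^{m+1}$ and let $\psi(z)=z^{\otimes q}$, so that $\ell=\sqrt q$. Both $\psi(z)$ and $\ell^{-1}d\psi_z(u)$ are $q^2$-Lipschitz in $(z,u)$ for the maximum of the two Euclidean distances. This gives the covering hypothesis.

For a standard Gaussian $\xi\in\mathbb R^m$, put

$$v=\big(\xi,\ (\sqrt m/2-|\xi|)_+\big),\qquad z=v/|v| .$$

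The map $\xi\mapsto v$ is $\sqrt2$-Lipschitz and $|v|\ge\sqrt{m/8}$. Hence $\xi\mapsto z$ is $(4/\sqrt m)$-Lipschitz into $\Omega$. The event $|\xi|<\sqrt m/2$ has probability at most $e^{-m/4}$, and outside it $z$ is uniform on the equator. Thus

$$\zeta=\mathbb E\langle z,z'\rangle^{2q}\le(2q/m)^q+2e^{-m/4}\le p^{-q/2},$$

and Lemma 7 applies for $N\le p^{q/8}$.

Divide $g_1,g_2$ by $8\sqrt{qp/m}$. The classes become $m$-generated with $m\le p$. Their margin is at least $\frac1{16}\sqrt{m/q}$, which is at least $\varepsilon\sqrt p$ when $c_1$ is small. ∎

### 4.3 Classes with a Spectral Gap

**Proof of Theorem 6, part 2** By the Minkowski–Hlawka theorem, there is a lattice $\Gamma\subset\mathbb R^m$ whose nonzero vectors have length at least 1 and whose covolume is at most the volume of the unit ball. That volume is at most $(2\pi e/m)^{m/2}$.

Let $z$ be uniform on the torus $\Omega=\mathbb R^m/2\pi\Gamma^*$. The Laplace eigenvalues of $\Omega$ are $|v|^2$ for $v\in\Gamma$, so its Poincaré constant is at most 1. By the transference theorem [31], the covering radius of $\Gamma^*$ is at most $m/2$. So $\Omega$ has diameter at most $\pi m$.

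Give each $v\in\Gamma$ a probability $b_v\propto e^{-|v|^2/(2\tau)}$, where $\tau=e^3/m$. Poisson summation shows that the normalizing sum is at least $(2\pi\tau)^{m/2}/\det\Gamma\ge e^m$, and that it does not increase when $\Gamma$ is translated. Therefore $b_v\le e^{-m}$ and

$$\sum_vb_ve^{v\cdot u}\le e^{\tau|u|^2/2}.$$

Restrict $b$ to a centered ball of mass at least $1/2$ and renormalize. Define

$$\psi(z)=\big(\sqrt{b_v}\cos(v\cdot z),\ \sqrt{b_v}\sin(v\cdot z)\big)_v .$$

For unit $u$, we have $\sum_v b_v(v\cdot u)^2\le2\tau$ and $\sum_v b_v(v\cdot u)^4\le C\tau^2$. So we may take $\ell=\sqrt{2\tau}$, and $\ell^{-1}d\psi_z(u)$ is $C$-Lipschitz in $(z,u)$. The covering hypothesis follows with $A=Cm$. By Parseval's identity, $\zeta=\sum_v b_v^2\le2e^{-m}$.

Take $m=\lfloor c_2p/\log p\rfloor$ for a small constant $c_2$. Lemma 7 applies for $N\le e^{m/4}$. Dividing $g_1,g_2$ by $2\ell\sqrt p$ makes them 1-Lipschitz, so the classes have Poincaré constant at most 1. The remaining claims hold with $\Delta=1/(4\ell)\ge c\sqrt m$. ∎

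## 5 Conclusions

For classes with bounded log-Sobolev constant and margin of order $\sqrt p$, the ideal data-dependent kernel can be learned from polynomially many unlabeled points, and no smaller order of margin allows this in general. The sample need not be dense at the scale of the margin, because every such class is close to a Gaussian generative model of polynomial size.

Three questions remain open. First, we give no efficient algorithm, and we do not claim that the random-feature method of [1] attains our bound. Cryptographic obstacles are known for related generative models [33]. Second, for general log-Sobolev classes there is an exponential gap between our upper and lower bounds on the degree of the polynomial. Third, we do not know whether a Poincaré inequality suffices at margin $\varepsilon\sqrt p$, since the margin in §4.3 is smaller by a factor of order $\sqrt{\log p}$.

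## References

[1] C. Ionescu, A.-I. Popa, and C. Sminchisescu, "Large-scale data-dependent kernel approximation," in *AISTATS*, 2017.

[2] V. Sindhwani, P. Niyogi, and M. Belkin, "Beyond the point cloud: from transductive to semi-supervised learning," in *ICML*, 2005.

[3] A. Singh, R. Nowak, and X. Zhu, "Unlabeled data: Now it helps, now it doesn't," in *NIPS*, 2008.

[4] P. Rigollet, "Generalization error bounds in semi-supervised classification under the cluster assumption," *JMLR*, 2007.

[5] M. Azizyan, A. Singh, and L. Wasserman, "Density-sensitive semisupervised inference," *Ann. Statist.*, 2013.

[6] P. Niyogi, "Manifold regularization and semi-supervised learning: Some theoretical analyses," *JMLR*, 2013.

[7] V. Cabannes, L. Pillaud-Vivien, F. Bach, and A. Rudi, "Overcoming the curse of dimensionality with Laplacian regularization in semi-supervised learning," in *NeurIPS*, 2021.

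[8] V. Cabannes and F. Bach, "The Galerkin method beats graph-based approaches for spectral algorithms," in *AISTATS*, 2024.

[9] C. Wei, K. Shen, Y. Chen, and T. Ma, "Theoretical analysis of self-training with deep networks on unlabeled data," in *ICLR*, 2021.

[10] J. HaoChen, C. Wei, A. Gaidon, and T. Ma, "Provable guarantees for self-supervised deep learning with spectral contrastive loss," in *NeurIPS*, 2021.

[11] P. Kothari and J. Steinhardt, "Better agnostic clustering via relaxed tensor norms," arXiv:1711.07465, 2017.

[12] J. Li and A. Liu, "Clustering mixtures with almost optimal separation in polynomial time," in *STOC*, 2022.

[13] A. Bakshi and P. Kothari, "Outlier-robust clustering of non-spherical mixtures," arXiv:2005.02970, 2020.

[14] M. Boedihardjo and Y. Xie, "Mixture and separation of log-concave measures," arXiv:2607.17368, 2026.

[15] F. Koehler, A. Heckett, and A. Risteski, "Statistical efficiency of score matching: The view from isoperimetry," in *ICLR*, 2023.

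[16] L. Caffarelli, "Monotonicity properties of optimal transportation and the FKG and related inequalities," *Comm. Math. Phys.*, 2000.

[17] Y.-H. Kim and E. Milman, "A generalization of Caffarelli's contraction theorem via (reverse) heat flow," *Math. Ann.*, 2012.

[18] D. Mikulincer and Y. Shenfeld, "The Brownian transport map," *Probab. Theory Related Fields*, 2024.

[19] S. Vempala and A. Wibisono, "Rapid convergence of the unadjusted Langevin algorithm: Isoperimetry suffices," in *NeurIPS*, 2019.

[20] K. Marton and P. Shields, "The positive-divergence and blowing-up properties," *Israel J. Math.*, 1994.

[21] Y. Chen, S. Chewi, A. Salim, and A. Wibisono, "Improved analysis for a proximal algorithm for sampling," in *COLT*, 2022.

[22] J.-M. Lasry and P.-L. Lions, "A remark on regularization in Hilbert spaces," *Israel J. Math.*, 1986.

[23] P. Bizeul and B. Klartag, "Entropy and learning of Lipschitz functions under log-concave measures," arXiv:2509.10355, 2025.

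[24] L. Devroye and G. Lugosi, *Combinatorial Methods in Density Estimation*. Springer, 2001.

[25] D. Bakry, I. Gentil, and M. Ledoux, *Analysis and Geometry of Markov Diffusion Operators*. Springer, 2014.

[26] F. Otto and C. Villani, "Generalization of an inequality by Talagrand and links with the logarithmic Sobolev inequality," *J. Funct. Anal.*, 2000.

[27] S. Bobkov, I. Gentil, and M. Ledoux, "Hypercontractivity of Hamilton–Jacobi equations," *J. Math. Pures Appl.*, 2001.

[28] S. Bobkov and F. Götze, "Exponential integrability and transportation cost related to logarithmic Sobolev inequalities," *J. Funct. Anal.*, 1999.

[29] Y. Gordon, "On Milman's inequality and random subspaces which escape through a mesh in $\mathbb R^n$," in *Geometric Aspects of Functional Analysis*, 1988.

[30] R. Vershynin, *High-Dimensional Probability*. Cambridge University Press, 2018.

[31] W. Banaszczyk, "New bounds in some transference theorems in the geometry of numbers," *Math. Ann.*, 1993.

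[32] S. Khot and A. Naor, "Nonembeddability theorems via Fourier analysis," *Math. Ann.*, 2006.

[33] S. Chen, J. Li, Y. Li, and R. Meka, "Minimax optimality (probably) doesn't imply distribution learning for GANs," in *ICLR*, 2022.

# Appendix

## A Proof of Lemma 3

Put $s=\delta^2$ and $b=\delta^9$, and recall that $\lambda=\delta^{30}$.

**Choice of $\mu$.** Let $X\sim\nu$, and let $\nu_t$ be the law of $Y_t=e^{-t/s}X+\sqrt sZ$. Its log-density relative to $\gamma_s$ is

$$U^t(y)=\log\mathbb E\exp\Big(\frac{e^{-t/s}X\cdot y}{s}-\frac{e^{-2t/s}|X|^2}{2s}\Big).$$

This function is smooth and convex, with $\nabla U^t(y)=s^{-1}\mathbb E[e^{-t/s}X\mid Y_t=y]$. So the relative Fisher information satisfies

$$F_t:=\mathbb E_{\nu_t}|\nabla U^t|^2\le p/s^2=p/\delta^4 .$$

The curve $\nu_t$ is the Ornstein–Uhlenbeck flow with generator $\Delta-s^{-1}y\cdot\nabla$ and invariant measure $\gamma_s$. Along this flow, $F_t$ is nonincreasing, and [25, 26]

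$$\frac d{dt}D(\nu_t\|\gamma_s)=-F_t,\qquad W_2^2(\nu_t,\nu_{t+b})\le b\int_t^{t+b}F_u\,du .\tag{6}$$

Over the first $\lceil\delta^{-6}\rceil$ intervals of length $b$, the total decrease of $F$ is at most $p/\delta^4$. Hence there is $t\le b\delta^{-6}=\delta^3$ with

$$F_t-F_{t+b}\le\delta^2p .\tag{7}$$

Set $\mu=\nu_t$, $U=U^t$ and $F=F_t$. The measure $\mu$ satisfies $\mathrm{LS}(1+s)$, and hence $\mathrm{LS}(2)$. Since $1-e^{-t/s}\le\delta$, we have $W_2^2(\nu,\mu)\le\delta^2p+sp=2\delta^2p$. This proves part 1.

**Choice of $\mu'$.** For $h>0$, define the Moreau envelope

$$U_h(y)=\min_z\Big\{U(z)+\frac{|y-z|^2}{2h}\Big\}.$$

Since $U$ is smooth and convex, $U_h$ is smooth, with $0\preceq\nabla^2U_h\preceq h^{-1}I$ and $|\nabla U_h|\le|\nabla U|$. We also have

$$0\le\frac\lambda b\,(U-U_b)\le U-U_\lambda\le\frac\lambda2|\nabla U|^2 .\tag{8}$$

For the last inequality, bound $U(z)$ from below by its tangent plane at $y$. For the middle one, let $z$ attain $U_b(y)$. Use the point $y+\frac\lambda b(z-y)$ in the definition of $U_\lambda(y)$, and apply convexity.

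Let $\mu'\propto e^{U_\lambda}\gamma_s$. This is normalizable because $U_\lambda\le U$. Part 2 follows from $\nabla^2\log\mu'=\nabla^2U_\lambda-s^{-1}I$.

Write $\kappa=D(\mu'\|\mu)$. Jensen's inequality and (8) give

$$\kappa=-\log\mathbb E_\mu e^{-(U-U_\lambda)}-\mathbb E_{\mu'}(U-U_\lambda)\le\frac\lambda2F-\frac\lambda b\,\mathbb E_{\mu'}(U-U_b).\tag{9}$$

In particular $\kappa\le\lambda F/2$, so (2) gives

$$W_2^2(\mu,\mu')\le2\lambda F .\tag{10}$$

It remains to show that the two terms on the right of (9) nearly cancel.

**The expectation under $\mu$.** Use an optimal coupling of $\mu$ and $\nu_{t+b}$ in the definition of $U_b$. This gives

$$\mathbb E_\mu U_b\le\mathbb E_{\nu_{t+b}}U+\frac{W_2^2(\mu,\nu_{t+b})}{2b}.$$

Moreover, $\mathbb E_\mu U=D(\mu\|\gamma_s)$ and

$$\mathbb E_{\nu_{t+b}}U=D(\nu_{t+b}\|\gamma_s)-D(\nu_{t+b}\|\mu)\le D(\nu_{t+b}\|\gamma_s).$$

By (6),

$$\mathbb E_\mu(U-U_b)\ge\frac12\int_t^{t+b}F_u\,du\ge\frac b2F_{t+b}.\tag{11}$$

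**Transfer to $\mu'$.** Convexity of $U$ and the Hessian bound on $U_b$ imply, for all $y,y'$,

$$(U-U_b)(y')\ge(U-U_b)(y)-2|\nabla U(y)|\,|y'-y|-\frac{|y'-y|^2}{2b}.$$

Integrate against an optimal coupling of $y\sim\mu$ and $y'\sim\mu'$. By Cauchy–Schwarz, (10) and (11),

$$\mathbb E_{\mu'}(U-U_b)\ge\frac b2F_{t+b}-2\sqrt{2\lambda}\,F-\frac\lambda bF .$$

Substitute this into (9), and use (7), $F\le p/\delta^4$ and $\sqrt\lambda/b=\delta^6$:

$$\frac\kappa\lambda\le\frac{F_t-F_{t+b}}2+\Big(\frac{2\sqrt{2\lambda}}b+\frac\lambda{b^2}\Big)F\le\Big(\frac12+2\sqrt2+\delta^6\Big)\delta^2p\le5\delta^2p .$$

This proves part 3. ∎

## B Entropy Contraction under Gaussian Noise

Inequality (3) is known [21]. We include a proof by duality, which needs no regularity of $\pi$.

Let $f$ be smooth and bounded, with bounded derivatives. For $0\le u\le a$, set

$$h=f*\gamma_{a-u},\qquad \theta=\frac{\beta+a}{\beta+u},\qquad \Psi(u)=\frac1\theta\log\int e^{\theta h}\,d(\mu*\gamma_u).$$

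With all integrals and the entropy taken under $\mu*\gamma_u$, differentiation gives

$$\Psi'(u)\int e^{\theta h}=-\frac{\mathrm{Ent}(e^{\theta h})}{\theta(\beta+u)}+\frac\theta2\int|\nabla h|^2e^{\theta h}.$$

The right side is nonnegative because $\mu*\gamma_u$ satisfies $\mathrm{LS}(\beta+u)$. Hence $\Psi(0)\le\Psi(a)$. By the variational formula for relative entropy,

$$\int f\,d(\pi*\gamma_a)=\int f*\gamma_a\,d\pi\le\frac{\beta}{\beta+a}D(\pi\|\mu)+\Psi(0)\le\frac{\beta}{\beta+a}D(\pi\|\mu)+\log\int e^f\,d(\mu*\gamma_a).$$

Move the last term to the left and take the supremum over $f$ to obtain (3). ∎
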